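# POINTWISE UNIVERSAL CONSISTENCY OF DELTA ESTIMATORS: EXACT GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider delta estimators whose kernels, of arbitrary sign, are bounded by a multiple of a nondecreasing sequence $b_n$. We determine exactly for which sequences almost everywhere asymptotic unbiasedness at every density forces weak, strong or complete pointwise universal consistency. The three criteria are different. All of them allow $b_n=n/(\log n)^{2+\varepsilon}$, whereas the earlier bound at this level of generality required kernels of size $o(\sqrt n)$. Sufficiency is proved for independent samples and any $\sigma$-finite dominating measure on $\mathbb R^d$. Optimality is proved by counterexamples on the unit interval.

**Keywords:** Delta estimators, pointwise universal consistency, Nikishin's theorem, Rademacher averages.

## 1. INTRODUCTION

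Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$, and let $X_1,X_2,\dots$ be independent observations from a probability $P$ with density $f=dP/d\mu$. A sequence of real Borel kernels $K_n(x,z)$ defines a delta estimator and a sequence of linear operators,

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),\qquad \alpha_n(g)(x)=\int K_n(x,z)g(z)\,\mu(dz).$$

Any smoothing parameter is absorbed in the index $n$. Write $M_n(x)=\operatorname{ess\,sup}_z|K_n(x,z)|$. Throughout, $\{b_n\}$ is a nondecreasing sequence with $1\le b_n\to\infty$. We say that the estimator has **envelope** $\{b_n\}$ if

$$\sup_n M_n(x)/b_n<\infty\qquad\text{for }\mu\text{-almost every (a.e.) }x.$$

**Definition 1** ***Universal Unbiasedness and Consistency.*** *The estimator is pointwise universally unbiased (PUU) if $\alpha_n(g)\to g$ a.e. for every $g\in L_1(\mu)$. It is weakly, strongly or completely pointwise universally consistent (PUC) if, for every density $f$ and a.e. $x$, $\widehat f_n(x)\to f(x)$ in probability, almost surely or completely, respectively. Complete convergence means that $\sum_n\Pr\{|\widehat f_n(x)-f(x)|>\varepsilon\}<\infty$ for all $\varepsilon>0$.*

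This class of estimators goes back to Whittle (1958). Walter and Blum (1979) obtained mean square rates for smooth densities, Susarla and Walter (1981) treated the multivariate case, and Nolan and Marron (1989) proved uniform consistency with random smoothing parameters. For the Parzen–Rosenblatt estimator, necessary and sufficient conditions were found by Devroye (1983) in $L_1$ and by Devroye and Penrod (1984) in the pointwise sense.

The closest work is Vidal-Sanz (2004), published as Vidal-Sanz (2005). We use the numbering of the 2004 version. Its Theorem 2 gives PUU when $\{\alpha_n\}$ is uniformly bounded in measure and converges a.e. to the identity on a dense set. Strong PUC then follows from its Theorem 4 under the further condition

$$\sum_n\exp\{-n/M_n(x)^2\}<\infty\qquad\text{a.e.},\tag{1}$$

which forces $M_n(x)=o(\sqrt n)$. The general results known to us that pass this square root barrier control the moments of $K_n(x,X_1)$ by a separate assumption, such as positivity or a bound on integrals of $|K_n|$ or of its powers.

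Our purpose is to show that no such assumption is needed until $b_n$ is within logarithmic factors of $n$, and to find these factors exactly. The relevant conditions are

$$\sum_{n}\frac{b_n}{n^2}<\infty,\tag{W}$$

$$\sum_{r}\ \max_{r!\le n<(r+1)!}\frac{b_n\log n}{n}<\infty,\tag{S}$$

$$\sum_{n}\frac{b_n\log n}{n^2}<\infty.\tag{C}$$

For estimators with envelope $\{b_n\}$, Theorem 3 shows that PUU is equivalent to weak PUC under (W), to strong PUC under (S), and to complete PUC under (C). Theorem 4 shows that whenever one of these conditions fails, the corresponding equivalence fails for some estimator with that envelope. Since $b_n=\sqrt n$ satisfies all three conditions, Theorem 3 contains the consistency result obtained from PUU and (1) with finite $M_n$.

The table gives the exact condition on $\{b_n\}$ under which every estimator of a given class is consistent. A particular estimator may of course be consistent with a larger envelope.

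| **Assumption on the operators** | **Weak** | **Strong** | **Complete** |
|---|---|---|---|
| Unbiased on $L_q$, $1<q<\infty$ (densities in $L_q$) | $b_n^2=o(n)$ | $b_n^2\log n=o(n)$ | $b_n^2\log n=o(n)$ |
| PUU | (W) | (S) | (C) |
| PUU, and the absolute kernels have an a.e. finite maximal operator on $L_1$ | $b_n=o(n)$ | $b_n\log n=o(n)$ | $b_n\log n=o(n)$ |

The middle row is the main result. Sufficiency in the other two rows is standard, and their optimality is a by-product of our construction.

The error splits into a bias term and a variation term,

$$\widehat f_n-f=\big(\alpha_n(f)-f\big)+\big(\widehat f_n-\alpha_n(f)\big),$$

which are usually studied separately. However, a randomly signed empirical measure can be approximated by integrable functions of controlled norm. Control of the bias on all of $L_1(\mu)$ therefore restricts the variation too.

Section 2 turns this observation into a second moment inequality. Section 3 treats the variation term and proves the equivalences. Section 4 constructs the counterexamples.

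## 2. CONSEQUENCES OF POINTWISE UNIVERSAL UNBIASEDNESS

In this section the estimator has envelope $\{b_n\}$ and satisfies

$$\alpha^M(g):=\sup_n|\alpha_n(g)|<\infty\quad\text{a.e., for every }g\in L_1(\mu).\tag{2}$$

Both PUU and uniform boundedness in measure imply (2).

Fix a probability $\nu$ with the same null sets as $\mu$. We use two classical results.

* **Banach's principle** (Garsia, 1970, Chapter 1). If linear operators $\alpha_n$ on $L_1(\mu)$ are continuous in $\nu$-measure and satisfy (2), then $\alpha^M$ is continuous in $\nu$-measure at zero.
* **Nikishin's theorem** (Nikishin, 1970; García-Cuerva and Rubio de Francia, 1985, Chapter VI). Let $T$ be a sublinear operator from $L_1(\mu)$ to the a.e. finite measurable functions, continuous in $\nu$-measure at zero. For each $\eta>0$ there are a set $\Gamma$ with $\nu(\Gamma)>1-\eta$ and a constant $A$ such that $\nu\{x\in\Gamma:|Tg(x)|>t\}\le A\|g\|_1/t$ for all $g$ and all $t>0$.

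Our operators are continuous in measure because $|\alpha_n(g)|\le M_n\|g\|_1$, so both results apply. After shrinking $\Gamma$ slightly, $\sup_nM_n/b_n$ is bounded on it. Multiplying $\{b_n\}$ by a constant does not affect (W), (S) or (C). To prove a statement a.e., it therefore suffices to prove it a.e. on a set $\Gamma$ for which

$$M_n\le b_n\ \text{ on }\Gamma\text{ for all }n,\qquad \nu\{x\in\Gamma:\alpha^M(g)(x)>t\}\le \frac{A\|g\|_1}{t}\ \text{ for all }g,t.\tag{3}$$

Fix such a set and a density $f$. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of the sample, and put

$$S_{k,n}(x)=\sum_{i=1}^k\sigma_iK_n(x,X_i).$$

The sample size $k$ and the kernel index $n$ are now unrelated. The first step passes from functions to point masses. This is a familiar device for maximal convolution operators (de Guzmán, 1981), and the use of random signs in weak type theory goes back at least to Stein (1961).

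**Proposition 1** ***Random Point Masses.*** *For all $k\ge1$ and $t>0$,*

$$\int_\Gamma\Pr\Big\{\sup_n|S_{k,n}(x)|>t\Big\}\,\nu(dx)\le\frac{Ak}{t}.$$

**Proof.** Let $Q_l(z)$ be the dyadic cube of side $2^{-l}$ containing $z$, and let $I_Q$ denote the indicator of a set $Q$. Almost surely all the numbers $P(Q_l(X_i))$ are positive, and

$$g_l=\sum_{i=1}^k\sigma_i\,\frac{f\,I_{Q_l(X_i)}}{P(Q_l(X_i))}$$

satisfies $\|g_l\|_1\le k$. For $x\in\Gamma$ we have $K_n(x,\cdot)\in L_\infty(P)$. Martingale convergence under $P$ gives $\alpha_n(g_l)(x)\to S_{k,n}(x)$ almost surely as $l\to\infty$, for every $n$. Hence

$$\sup_n|S_{k,n}(x)|\le\liminf_l\alpha^M(g_l)(x)\qquad\text{almost surely}.$$

Apply (3) to each realization of $g_l$, and use Fatou's lemma and Fubini's theorem. ■

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. and symmetric, with $|\xi_i|\le b$ and $s^2:=kE\xi_1^2\ge b^2>0$. Then $\Pr\{|\sum_i\xi_i|>s/2\}\ge1/8$.*

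**Proof.** The fourth moment of the sum is at most $b^2s^2+3s^4\le4s^4$. The Paley–Zygmund inequality, applied to the square of the sum, gives the lower bound $(3/4)^2/4>1/8$. ■

**Theorem 1** ***Second Moment Inequality.*** *Assume (3), and let $V_N(x)=\max_{n\le N}E[K_n(x,X_1)^2]$. For every density $f$, every $N$ and every $v>0$,*

$$\nu\{x\in\Gamma:V_N(x)>v\}\le\frac{32A\,b_N}{v}.$$

**Proof.** The set is empty if $v\ge b_N^2$. Otherwise take $k=\lceil b_N^2/v\rceil\le2b_N^2/v$. At each point of the set, some $n\le N$ satisfies $kE[K_n(x,X_1)^2]\ge b_N^2$. Lemma 1 then gives $\Pr\{\sup_n|S_{k,n}(x)|>b_N/2\}\ge1/8$. By Proposition 1, the set has measure at most $16Ak/b_N\le32Ab_N/v$. ■

Thus the second moment has order $b_N$ in measure, as it does for positive kernels, although the trivial bound is $b_N^2$.

## 3. CONVERGENCE OF THE VARIATION TERM

Put

$$\beta_j=\frac{b_{2^j}}{2^j},\qquad\rho_r=\max_{r!\le n<(r+1)!}\frac{b_n\log n}{n}.$$

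By monotonicity, (W) is equivalent to $\sum\beta_j<\infty$, and (C) is equivalent to $\sum j\beta_j<\infty$. Moreover,

$$\text{(S)}\ \Longrightarrow\ \sum_j\sqrt j\,\beta_j<\infty.\tag{4}$$

Indeed, at most $1+\log_2(r+1)$ indices $j$ satisfy $r!\le2^j<(r+1)!$. Each has $j\ge r-1$ and $j\beta_j\le\rho_r/\log2$, so together they contribute $O(\rho_r)$ to the series. In particular, each of the three conditions implies (W), and hence $b_n=o(n)$.

Theorem 1 will suffice under (W) and (C). Under (S), we need one application of Proposition 1 to serve every sample size between $r!$ and $(r+1)!$. The next two lemmas make this possible. The first uses Lindeberg's replacement method with a smoothed maximum, a technique found in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

In both lemmas, $Y_1,Y_2,\dots$ are i.i.d. symmetric vectors in $\mathbb R^D$, $\|\cdot\|$ is the maximum norm, $\|Y_i\|\le b$, and $R(k)=E\|Y_1+\dots+Y_k\|$. The function $R$ is nondecreasing and subadditive.

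**Lemma 2.** *For all integers $m,k\ge1$,*

$$R(mk)\le4\sqrt m\,\big(R(k)+b\log(2D)\big).$$

**Proof.** Scale so that $b=1$. Replace $Y_i$ by $(Y_i,-Y_i)\in\mathbb R^{2D}$, so that the norm of a sum is its largest coordinate. The function $F(w)=\log\sum_le^{w_l}$ satisfies

$$\max_lw_l\le F(w)\le\max_lw_l+\log(2D).$$

Let $Z=(Y_1+\dots+Y_m)/(4\sqrt m)$. We claim that

$$EF(w+Z)\le EF(w+Y_1)\qquad\text{for every }w\in\mathbb R^{2D}.\tag{5}$$

Put $\pi_l=e^{w_l-F(w)}$ and, for a vector $y$, put $\bar y=\sum_l\pi_ly_l$. Then

$$F(w+y)-F(w)=\bar y+\log\sum_l\pi_le^{y_l-\bar y},$$

and $E\bar Y_1=E\bar Z=0$. The variables $U_l=Y_{1,l}-\bar Y_1$ satisfy $EU_l=0$, $|U_l|\le2$ and $\sum_l\pi_lU_l=0$. Let $s=\sum_l\pi_lEU_l^2$.

Since $e^u\ge1+u+u^2/4$ on $[-2,2]$ and $\log(1+u)\ge u/2$ on $[0,1]$,

$$EF(w+Y_1)-F(w)\ge s/8.$$

In the other direction, use Jensen's inequality, then $e^u\le1+u+u^2$ on $[-1,1]$, and then $e^u\le1+2u$ on $[0,1]$:

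$$EF(w+Z)-F(w)\le\log\sum_l\pi_l\big(Ee^{U_l/(4\sqrt m)}\big)^m\le\log\sum_l\pi_le^{EU_l^2/16}\le s/8.$$

This proves (5).

Take independent copies $Z_1,\dots,Z_k$ of $Z$, independent of the $Y_i$. Replace them one at a time by $Y_1,\dots,Y_k$, applying (5) conditionally on the other summands. This gives

$$\frac{R(mk)}{4\sqrt m}\le EF\Big(\sum_{i\le k}Z_i\Big)\le EF\Big(\sum_{i\le k}Y_i\Big)\le R(k)+\log(2D).\qquad■$$

**Lemma 3.** *Suppose that $\tau\ge b$, $B\ge\max\{\tau,\,b\log(2D)\}$ and $\Pr\{\|Y_1+\dots+Y_k\|>\tau\}\le1/24$. Then, for every $N$,*

$$R(N)\le52\Big(B+\sqrt{NB\tau/k}\Big).$$

**Proof.** Let $G(t)=\Pr\{\|Y_1+\dots+Y_k\|>t\}$. The Hoffmann-Jørgensen inequality for symmetric summands (Ledoux and Talagrand, 1991, Chapter 6) states that

$$G(3t)\le4G(t)^2+\Pr\{\max_{i\le k}\|Y_i\|>t\}.$$

Hence $G(3t)\le G(t)/6$ for $t\ge\tau$. It follows that $R(k)=3\int_0^\infty G(3t)\,dt\le3\tau+R(k)/2$, that is, $R(k)\le6\tau$.

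With $l=\lceil B/\tau\rceil\le 2B/\tau$, subadditivity gives $R(lk)\le12B$. Now take $m=\lceil N/(lk)\rceil\le1+N\tau/(Bk)$. Lemma 2 yields $R(N)\le R(mlk)\le52B\sqrt m$, which implies the claim. ■

**Theorem 2** ***Convergence of the Variation Term.*** *Let the estimator have envelope $\{b_n\}$ and satisfy (2). For every density $f$, the following hold at a.e. $x$.*

1. *Under (W), $\operatorname{Var}\widehat f_n(x)\to0$.*
2. *Under (C), $\widehat f_n(x)-\alpha_n(f)(x)\to0$ completely.*
3. *Under (S),*
$$\max_{m\le n}\Big|\frac1n\sum_{i=1}^nK_m(x,X_i)-\alpha_m(f)(x)\Big|\to0\qquad\text{almost surely}.$$

**Proof.** We work on a set $\Gamma$ satisfying (3).

*Part I: Condition (W).* By Theorem 1, $\nu\{x\in\Gamma:V_{2^j}(x)>\varepsilon2^j\}\le32A\beta_j/\varepsilon$. This is summable for each $\varepsilon>0$, so the Borel–Cantelli lemma gives $V_{2^j}(x)=o(2^j)$ a.e. on $\Gamma$. Since $V_n$ is nondecreasing, $\operatorname{Var}\widehat f_n(x)\le V_n(x)/n\to0$.

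*Part II: Condition (C).* The same argument with $v=\varepsilon2^j/j$ gives $V_n(x)=o(n/\log n)$ a.e. on $\Gamma$. Also $b_n=o(n/\log n)$. By Bernstein's inequality,

$$\Pr\{|\widehat f_n(x)-\alpha_n(f)(x)|>\varepsilon\}\le2\exp\Big\{-\frac{n\varepsilon^2}{2V_n(x)+4\varepsilon b_n/3}\Big\},$$

and the right side is eventually smaller than $n^{-2}$.

*Part III: Condition (S).*

Step 1) We show that

$$E\max_{n\le N}|S_{N,n}(x)|=o(N)\qquad\text{a.e. on }\Gamma.\tag{6}$$

Fix a positive integer $\kappa$, and set

$$\delta_r=\rho_r+r^{-2},\qquad\tau_r=r!\,\delta_r,\qquad k_r=\lceil\kappa\tau_r\delta_r\rceil.$$

Let $\Gamma_r$ be the set of $x\in\Gamma$ at which $\Pr\{\sup_n|S_{k_r,n}(x)|>\tau_r\}>1/24$. By Proposition 1,

$$\nu(\Gamma_r)\le24A\,k_r/\tau_r\le24A\,(\kappa\delta_r+r^2/r!).$$

This is summable, so a.e. $x\in\Gamma$ lies in only finitely many $\Gamma_r$.

Take $x\in\Gamma\setminus\Gamma_r$ and $r!\le N<(r+1)!$, where $r$ is large enough that $\log r!\ge r+1$. Then

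$$b_N\le\frac{N\delta_r}{\log N}\le\tau_r,\qquad\max\{\tau_r,\,b_N\log(2N)\}\le2N\delta_r.$$

Apply Lemma 3 to $Y_i=(\sigma_iK_n(x,X_i))_{n\le N}$, with $b=b_N$, $\tau=\tau_r$, $k=k_r$ and $B=2N\delta_r$. We obtain

$$\frac1N\,E\max_{n\le N}|S_{N,n}(x)|\le52\Big(2\delta_r+\sqrt{2/\kappa}\Big).$$

Letting $N\to\infty$ and then $\kappa\to\infty$ proves (6).

Step 2) By (4), Theorem 1 and the Borel–Cantelli lemma, a.e. $x\in\Gamma$ satisfies

$$\max\{V_{2^j}(x),\,b_{2^j}\}\le2^j/\sqrt j\qquad\text{for all large }j.\tag{7}$$

Fix $x\in\Gamma$ satisfying (6) and (7), and fix $0<\varepsilon\le1$. For $N=2^j$ and $l\le N$, put

$$\Delta_{l,N}=\max_{m\le N}\Big|\sum_{i=1}^l\big(K_m(x,X_i)-\alpha_m(f)(x)\big)\Big|.$$

Jensen's inequality, symmetrization and (6) give

$$\max_{l\le N}E\Delta_{l,N}=E\Delta_{N,N}\le2E\max_{m\le N}|S_{N,m}(x)|=o(N).$$

Thus, for large $j$, we have $E\Delta_{N,N}\le\varepsilon N$ and $\Pr\{\Delta_{l,N}>\varepsilon N\}\le1/2$ for all $l\le N$. Ottaviani's inequality (Ledoux and Talagrand, 1991, Chapter 6) then gives

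$$\Pr\Big\{\max_{l\le N}\Delta_{l,N}>3\varepsilon N\Big\}\le2\Pr\{\Delta_{N,N}>2\varepsilon N\}.$$

We now use Talagrand's inequality in the form of Bousquet (2002). If $\Delta=\max_\phi|\sum_{i\le N}\phi(X_i)|$, where $\phi$ ranges over finitely many centered functions bounded by $c$ and of variance at most $V$, then

$$\Pr\{\Delta\ge E\Delta+t\}\le\exp\Big\{-\frac{t^2}{2NV+4cE\Delta+2ct/3}\Big\}.$$

With $c=2b_N$, $t=\varepsilon N$ and (7), this yields

$$\Pr\{\Delta_{N,N}>2\varepsilon N\}\le\exp\Big\{-\frac{\varepsilon^2N}{2V_N(x)+10b_N}\Big\}\le e^{-\varepsilon^2\sqrt j/12}.$$

The bound is summable in $j$. Almost surely, therefore, $\Delta_{n,2^j}\le6\varepsilon n$ for all large $j$ and all $2^{j-1}<n\le2^j$. Since $\varepsilon$ is arbitrary, statement 3 follows. ■

**Theorem 3** ***Equivalence of Unbiasedness and Consistency.*** *Let $\mu$ be $\sigma$-finite, and let the estimator have an envelope satisfying (W). The following are equivalent:*

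1. *Condition (2) holds, and $\alpha_n(g)\to g$ a.e. for all $g$ in a dense subset of $L_1(\mu)$.*
2. *The estimator is PUU.*
3. *For every density $f$, $E|\widehat f_n(x)-f(x)|^2\to0$ at a.e. $x$.*
4. *The estimator is weakly PUC.*

*If the envelope satisfies (S), these statements are also equivalent to strong PUC. If it satisfies (C), they are also equivalent to complete PUC.*

**Proof.** The equivalence of 1 and 2 is the classical argument behind Theorem 2 of Vidal-Sanz (2004). Statement 2 clearly implies 1. Conversely, for $\tilde g$ in the dense set,

$$\limsup_n|\alpha_n(g)-g|\le\alpha^M(g-\tilde g)+|g-\tilde g|\qquad\text{a.e.}$$

By Banach's principle, the right side tends to zero in $\nu$-measure as $\tilde g\to g$.

Our Theorem 2 shows that statement 2 implies statement 3, that it implies strong PUC under (S), and that it implies complete PUC under (C). Each of these implies statement 4.

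It remains to deduce 2 from 4. Fix a density $f$ and a point $x$ at which $M_n(x)=o(n)$ and $\widehat f_n(x)\to f(x)$ in probability. Let $\{X_i'\}$ be an independent copy of the sample. The variables

$$\xi_{n,i}=\big(K_n(x,X_i)-K_n(x,X_i')\big)/n,\qquad i\le n,$$

are symmetric and bounded by $2M_n(x)/n\to0$. Their sum tends to zero in probability and has variance $2\operatorname{Var}\widehat f_n(x)$. By Lemma 1, this variance cannot stay away from zero along a subsequence. Hence $\widehat f_n(x)-\alpha_n(f)(x)\to0$ in probability, and so $\alpha_n(f)(x)\to f(x)$. Densities span $L_1(\mu)$, which gives PUU. ■

**Example 1.** Let $b_n=n/\big((\log n)^s(\log\log n)^t\big)$ for large $n$. Using $\log r!\sim r\log r$, we find:

* (W) holds if and only if $s>1$, or $s=1$ and $t>1$.
* (S) holds if and only if $s>2$, or $s=2$ and $t>0$.
* (C) holds if and only if $s>2$, or $s=2$ and $t>1$.

So the three conditions are different.

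**Example 2.** Let $\{\phi_k,\phi_k^*\}$ be a biorthogonal system in which the expansion of every $g\in L_1(\mu)$ converges to $g$ a.e. Suppose that $|\sum_{k\le m}\phi_k(x)\phi_k^*(z)|\le Cm^\gamma$ for some $\gamma>0$. The series estimator with $m_n\to\infty$ terms is strongly PUC whenever

$$m_n^\gamma=O\Big(\frac{n}{(\log n)^2(\log\log n)^t}\Big)\qquad\text{for some }t>0.$$

No information on the Lebesgue functions of the system is needed.

**Example 3.** Consider a PUU estimator whose envelope satisfies (S). Let $\widehat m_n\le n$ be an index chosen from the data, possibly depending on $x$, with $\widehat m_n\to\infty$ almost surely. By statement 3 of Theorem 2, $n^{-1}\sum_{i\le n}K_{\widehat m_n}(x,X_i)\to f(x)$ almost surely at a.e. $x$, for every density $f$.

## 4. OPTIMALITY OF THE GROWTH CONDITIONS

In this section $\mu=\lambda$ is Lebesgue measure on $[0,1)$, and the observations are uniform.

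Let $H_n$ be the kernel of the histogram with $\ell_n$ equal cells, where $\ell_n$ is the largest power of two not exceeding $\min\{b_n,n^{1/4}\}$. By the martingale theorems, this histogram is PUU and its maximal operator is of weak type $(1,1)$. By Hoeffding's inequality, it converges completely to $1$ at every point. Our counterexamples have the form

$$K_n=H_n+W_n,$$

where $W_n$ has little effect on integrable functions but a large effect on samples.

The perturbation is assembled from **blocks**. A block is specified by an interval $J\subset[0,1)$, an integer $N\ge e^{16}$, a height $a>0$, a number $p\in\{1,\frac12,\frac14,\dots\}$ and a power of two $L\ge\max\{2^N,1/p\}$. Divide $[0,1)$ into $L$ equal cells $c$. Let $\psi_c$ equal $1$ on the left half of $c$, $-1$ on the right half, and $0$ elsewhere.

Regard $J$, with normalized Lebesgue measure, as a probability space. On it, choose step functions giving a uniformly distributed dyadic interval $Q(x)\subset[0,1)$ of length $p$ and, independently of it, uniform signs $e_{n,c}(x)$ for $N\le n<2N$ and all cells $c$. We use two versions, each with an associated number $h\ge2$:

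* *Fresh signs:* all the $e_{n,c}$ are independent, and $h=\log N$.
* *Frozen signs:* the $e_{N,c}$ are independent, $e_{n,c}=e_{N,c}$ for all $n$, and $h=2$.

If $J=[0,1)$, we may arrange that $x\in Q(x)$ by reading the signs from later binary digits of $x$.

For $n$ in the window $[N,2N)$, define

$$W_n(x,z)=a\,I_J(x)\sum_{c\subset Q(x)}e_{n,c}(x)\psi_c(z).$$

Let $\omega_n$ be the operator with kernel $W_n$, and write

$$\omega^*(g)=\max_{N\le n<2N}|\omega_n(g)|,\qquad T_n(x)=\sum_{i=1}^nW_n(x,X_i).$$

**Lemma 4.** *Let $\varphi_h(y)=\min\{1,y,hy^2\}$. For $g\in L_1(\lambda)$ and $t>0$, put $u_c=|\int\psi_cg\,d\lambda|/t$. With an absolute constant $C_0$,*

$$\lambda\{\omega^*(g)>t\}\le C_0\,\lambda(J)\,p\sum_c\varphi_h(au_c).$$

**Proof.** Probabilities refer to a uniform point $x\in J$. Each cell lies in $Q(x)$ with probability $p$. Put $y_c=au_c$, and call $c$ large if $y_c>1$, medium if $1/h<y_c\le1$, and small otherwise. On these three classes, $\varphi_h(y_c)$ equals $1$, $y_c$ and $hy_c^2$, respectively.

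The probability that $Q(x)$ contains a large cell is at most $p$ times the number of large cells. By Markov's inequality, the sum of $y_c$ over medium cells in $Q(x)$ exceeds $1/2$ with probability at most $2p\sum_{\rm medium}y_c$.

Given $Q(x)$, the contribution of the small cells to $\omega_n(g)(x)/t$ is a Rademacher sum with variance $s^2=\sum_{{\rm small},\,c\subset Q(x)}y_c^2$. The maximum over $n$ of its square has conditional expectation at most $Chs^2$. This is immediate for frozen signs. For fresh signs it follows from Hoeffding's inequality and a union bound. Hence this contribution exceeds $1/2$ in absolute value for some $n$ with probability at most $4Chp\sum_{\rm small}y_c^2$.

Outside these three events, $\omega^*(g)(x)\le t$. ■

**Lemma 5.** *Let $w\in\{1,\log N\}$, and suppose that*

$$Np\ge w,\qquad a^2p\ge N/w.\tag{8}$$

1. *If $w=1$, then $\Pr\{|T_N(x)|>N/2\}\ge1/8$ for every $x\in J$.*
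2. *If $w=\log N$, then $\sum_{N\le n<2N}\Pr\{T_n(x)\ge n/32\}\ge1$ for every $x\in J$.*
3. *If $w=\log N$ and the signs are fresh, then*
$$\int_J\Pr\{T_n(x)<n/32\text{ for all }N\le n<2N\}\,dx\le\frac{5\lambda(J)}{\log N}.$$

**Proof.** For fixed $x\in J$, the variables $W_n(x,X_i)$ are i.i.d. They equal each of $\pm a$ with probability $p/2$, and vanish otherwise. When $w=1$, (8) gives $Na^2p\ge\max\{a^2,N^2\}$, so statement 1 follows from Lemma 1.

Now let $w=\log N\ge16$. For every integer $m\ge w/2$,

$$\Pr\Big\{\sigma_1+\dots+\sigma_m\ge\sqrt{mw/128}\Big\}\ge N^{-1/2}.\tag{9}$$

To see this, split the signs into $l=\lfloor w/8\rfloor\ge w/16$ groups, each of size at least $m/(2l)$. By Lemma 1 and symmetry, each group sum exceeds $\frac12\sqrt{m/(2l)}$ with probability at least $1/16>e^{-4}$. All do so with probability at least $e^{-w/2}$, and the total is then at least $\sqrt{ml/8}$. This proves (9).

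Let $m_n$ be the number of $i\le n$ with $X_i\in Q(x)$. Chebyshev's inequality gives $\Pr\{m_N<Np/2\}\le4/w$. When $m_N\ge Np/2$, (8) implies that throughout the window

$$m_n\ge w/2,\qquad a\sqrt{m_nw/128}\ge N/16\ge n/32.\tag{10}$$

Fix $x$ and condition on which observations fall in $Q(x)$. Then $T_n(x)/a$ is a sum of $m_n$ independent signs. By (9) and (10), $\Pr\{T_n(x)\ge n/32\}\ge\frac34N^{-1/2}$. Summing over the window proves statement 2.

For statement 3, let $x$ be uniform on $J$ and independent of the sample. Two of $X_1,\dots,X_{2N}$ share a cell with probability at most $2N^2/L$. Condition on the sample and on $Q(x)$, in the case where no cell is shared and $m_N\ge Np/2$. Since the signs are fresh, the variables $T_n(x)/a$ are conditionally independent, and each is a sum of $m_n$ independent signs. By (9) and (10), the total probability that $T_n(x)<n/32$ throughout the window is at most

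$$\frac4{\log N}+\frac{2N^2}{2^N}+(1-N^{-1/2})^N\le\frac5{\log N}.\qquad■$$

We now combine many blocks at the cost, in weak type norm, of a single one. The summation over rapidly increasing heights resembles that in weak $(1,1)$ estimates for sparse random averages; see LaVictoire (2009).

**Theorem 4** ***Optimality of the Three Conditions.*** *Suppose that $\{b_n\}$ fails (W), (S) or (C). Then there is a PUU delta estimator on $[0,1)$ with $|K_n|\le2b_n$, whose maximal operator is of weak type $(1,1)$, and which behaves as follows under the uniform density.*

1. *If (W) fails, there is no $x$ at which $\widehat f_n(x)\to1$ in probability.*
2. *If (S) fails, $\limsup_n\widehat f_n(x)\ge1+1/32$ almost surely, at a.e. $x$.*
3. *If (C) fails, there is no $x$ at which $\widehat f_n(x)\to1$ completely.*

*The estimator may depend on the case considered.*

**Proof.**

Step 1) *Choice of parameters.* Start from the following data.

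| **Failing condition** | $N_j$ | $w_j$ | **Signs** | $h_j$ |
|---|---|---|---|---|
| (W) | $2^j$ | $1$ | frozen | $2$ |
| (S) | an index attaining the maximum $\rho_j$ | $\log N_j$ | fresh | $\log N_j$ |
| (C) | $2^j$ | $\log N_j$ | frozen | $2$ |

For $j\ge2$, put

$$v_j=N_j/w_j,\qquad\theta_j=\min\{1,\,b_{N_j}/v_j\},\qquad a_j=\theta_jv_j\le b_{N_j}.$$

In each case $\sum\theta_j=\infty$. We thin the sequence three times, preserving this divergence and relabelling after each step.

First, keep a residue class modulo $3$ on which the series diverges, and discard finitely many terms, so that

$$N_j\ge e^{16},\qquad N_{j+1}\ge2N_j,\qquad v_{j+1}\ge2h_jv_j.$$

In cases (W) and (C) this is possible because the original ratios $v_{j+3}/v_j$ tend to $8$. In case (S), the original sequence satisfies $N_{j+3}/N_j\ge j^2$ and $\log N_{j+3}\sim\log N_j\sim j\log j$.

Second, keep $j$ only if $2^j\theta_j\ge2^i\theta_i$ for all $i<j$. For any $j$, the last kept index $i\le j$ satisfies $\theta_j\le2^{i-j}\theta_i$. The whole series is therefore at most twice the series over kept indices, so the latter diverges. For kept indices $i<j$,

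$$a_j\ge2^{i-j}\theta_i\,v_i\prod_{l=i}^{j-1}(2h_l)\ge h_ia_i.$$

Third, discard the indices with $\theta_j<v_j^{-1/2}$. Their contribution is finite because $v_j$ grows at least geometrically.

The windows $[N_j,2N_j)$ are now disjoint, and

$$\sum_j\theta_j=\infty,\qquad v_j^{-1/2}\le\theta_j\le1,\qquad a_{j+1}\ge h_ja_j\ge2a_j.\tag{11}$$

Since $v_j/a_j^2\le1$, there is $p_j\in\{1,\frac12,\frac14,\dots\}$ with $v_j/a_j^2\le p_j<2v_j/a_j^2$. Then $a_j^2p_j\ge N_j/w_j$ and $N_jp_j\ge w_j/\theta_j^2\ge w_j$, so (8) holds. In addition,

$$\theta_jp_j\le2/a_j.\tag{12}$$

Step 2) *The estimator.* Split the indices into consecutive finite groups $\mathcal G_1,\mathcal G_2,\dots$ with

$$\Theta_s:=\sum_{j\in\mathcal G_s}\theta_j\ge2^s.$$

For each $s$, partition $[0,1)$ into intervals $J_j$, $j\in\mathcal G_s$, of lengths $\theta_j/\Theta_s$. Build the block with parameters $(J_j,N_j,a_j,p_j)$, using the same sufficiently large $L$ for all blocks in one group. Set $W_n=0$ outside the windows. Since $\{b_n\}$ is nondecreasing, $|K_n|\le2b_n$.

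Step 3) *Unbiasedness.* For every $u\ge0$,

$$\sum_j\frac{\varphi_{h_j}(a_ju)}{a_j}\le5u.\tag{13}$$

This is trivial for $u=0$, so let $u>0$. By (11), the terms with $a_ju\ge1$ contribute at most $\sum_{a_j\ge1/u}1/a_j\le2u$. If there is a last index $j_0$ with $a_{j_0}u<1$, its term is at most $u$. Each earlier term is at most $h_ja_ju^2\le a_{j+1}u^2$, and these add up to at most $2a_{j_0}u^2\le2u$. This proves (13).

Let $\omega_j^*$ be the maximal operator of block $j$. All blocks in $\mathcal G_s$ have the same cells, and hence the same numbers $u_c$ in Lemma 4. These satisfy $\sum_cu_c\le\|g\|_1/t$. Lemma 4, (12) and (13) give

$$\lambda\Big\{\max_{j\in\mathcal G_s}\omega_j^*(g)>t\Big\}\le\frac{2C_0}{\Theta_s}\sum_c\sum_{j\in\mathcal G_s}\frac{\varphi_{h_j}(a_ju_c)}{a_j}\le\frac{10C_0}{2^s}\,\frac{\|g\|_1}{t}.$$

Summing over $s$ shows that $\sup_n|\omega_n(g)|$ satisfies a weak $(1,1)$ inequality. The Borel–Cantelli lemma shows that $\omega_n(g)\to0$ a.e. for every $g\in L_1(\lambda)$. Adding the histogram, we obtain a PUU estimator whose maximal operator is of weak type $(1,1)$.

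Step 4) *Inconsistency.* The difference $\widehat f_n(x)-T_n(x)/n$ is the histogram, which converges completely to $1$. Every $x$ lies in one interval $J_j$ from each group. Statements 1 and 2 of Lemma 5 therefore settle cases (W) and (C).

In case (S), consider the set of pairs formed by a point $x$ and a sample sequence such that $T_n(x)\ge n/32$ for some $n$ in a window of $\mathcal G_s$. By statement 3 of Lemma 5, its product measure tends to one as $s\to\infty$. Almost every pair thus belongs to infinitely many of these sets. Fubini's theorem completes the proof. ■

The same blocks give the other two rows of the table in Section 1.

**Proposition 2** ***Weaker and Stronger Assumptions on the Bias.*** *Consider estimators with envelope $\{b_n\}$ in one of the following classes.*

* *(a) For a given $1<q<\infty$, $\alpha_n(g)\to g$ a.e. for all $g\in L_1(\mu)\cap L_q(\mu)$. Consistency is required only for densities in $L_q(\mu)$. Put $d_n=b_n^2$.*
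* *(b) The estimator is PUU, and $\sup_n\int|K_n(x,z)g(z)|\,\mu(dz)<\infty$ a.e. for every $g\in L_1(\mu)$. Put $d_n=b_n$.*

*For any $\sigma$-finite $\mu$, the condition $d_n=o(n)$ implies weak consistency a.e., and $d_n\log n=o(n)$ implies complete consistency a.e. If the first condition fails, the class contains an estimator on $[0,1)$ that is not weakly consistent a.e. at the uniform density. If the second fails, it contains one that is not strongly consistent a.e. at that density.*

**Proof.** In both classes $E[K_n(x,X_1)^2]=O(d_n)$ a.e. Sufficiency follows from the inequalities of Chebyshev and Bernstein.

For the converse, take $w_j=1$ or $w_j=\log N_j$, according to the failing condition. Choose $N_j\ge e^{16}$ with $N_{j+1}\ge2N_j$ and $v_j:=N_j/w_j=O(d_{N_j})$. Use blocks with fresh signs, $J=[0,1)$ and $x\in Q(x)$.

In class (a), take $p_j=1$ and $a_j=\sqrt{v_j}$. Orthogonality of the signs and Hölder's inequality give

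$$\int\omega_j^*(g)^2\,d\lambda\le N_ja_j^2\sum_c\Big(\int\psi_cg\,d\lambda\Big)^2\le N_j^2\,2^{-N_j(1-1/q)}\|g\|_1\|g\|_q.$$

This is summable in $j$, so $\omega_n(g)\to0$ a.e. for $g\in L_q(\lambda)$.

In class (b), take $a_j=v_j$ and $1/v_j\le p_j<2/v_j$. Then $\sup_n\int|W_n(x,z)g(z)|\,dz$ is at most twice the dyadic maximal function of $|g|$. Also $\omega_n(g)=0$ for all large $n$ when $g$ is a dyadic step function. By density, $\omega_n(g)\to0$ a.e. for all $g\in L_1(\lambda)$.

In both cases $H_n+W_n$ has envelope $\{b_n\}$ and belongs to the required class. Condition (8) holds, and Lemma 5 gives inconsistency as in Step 4 above. ■

Case (a) shows that the square root barrier remains if unbiasedness is known only on $L_q$ with $q>1$. The gain in Theorem 3 comes from requiring it for every integrable density.
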